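\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\usepackage[capitalize,noabbrev]{cleveref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Classifying Variational Structure at the Edge of Stability}
\author{Claude}
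\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The \textit{edge coupling} is a functional whose critical points are the fixed points and period-two orbits of an optimizer. Litman introduced it for gradient descent. Regis extended it to heavy-ball and Nesterov momentum, and proposed higher periods as the next step. Here we determine exactly which periods admit such a functional, in every dimension $d\ge2$, for linear first-order methods, Adam, and AdamW. A linear method admits one at period $p$ if and only if its symbol is real at the $p$-th roots of unity. Adam admits one if and only if $p\le2$, and AdamW if and only if $p=1$. The negative results are topological: they exclude functionals of any form, with any number of auxiliary variables. The period-two coupling of Adam is explicit and is exact on every loss. We also show that the inertia of a period-two coupling bounds the number of unstable multipliers from below, and we use the coupling to count period-two orbits on convex losses.
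\end{abstract}

\section{Introduction}
\label{sec:intro}

Full-batch training of neural networks tends to settle at the edge of stability, both for gradient descent \citep{cohen2021} and for adaptive methods \citep{cohen2022}. In this regime the iterates oscillate, and periodic orbits take over part of the role that minima play at small step sizes. Minima are critical points of the loss. It is natural to ask whether periodic orbits are also the critical points of some function.

\citet{litman2026} showed that the period-two orbits of gradient descent are the critical points of a functional that he called the \emph{edge coupling}. \citet{regis2026} constructed edge couplings for heavy-ball and Nesterov momentum. He showed that the Hessian of the coupling degenerates exactly when the orbit has a multiplier equal to $1$, and that stable heavy-ball orbits are balanced saddles. He left a variational account of higher periods as future work.

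Here we settle how far this structure extends, in the period and in the optimizer. At period two it extends to linear methods with any amount of memory, and also to Adam, with the second moment evolving as it does in the algorithm. At higher periods it fails for gradient descent, Nesterov momentum, and Adam. For heavy ball it survives only at $\beta=1$, where the method is the Verlet integrator. Decoupled weight decay destroys it already at period two.

\subsection{Contributions}

We provide:
\begin{itemize}[leftmargin=*,itemsep=0pt,topsep=2pt]
\item An exact edge coupling for Adam and RMSProp on arbitrary losses (\cref{thm:adam}).
\item Our main result, a classification of the periods at which linear methods, Adam, and AdamW admit a coupling (\cref{thm:main}; the negative half is proved in \cref{sec:obstruction}).
\item A quantitative form of the balanced-saddle theorem, and a twisted Hessian that detects the multiplier $-1$ (\cref{sec:hessian}).
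\item A proof that convex losses have at least as many period-two orbits as there are directions above the sharpness threshold (\cref{sec:counting}).
\end{itemize}

\section{Related Work}
\label{sec:related}

\textbf{Edge couplings.} \citet{chen2023} analyze gradient descent beyond the stability threshold through its two-step map. \citet{litman2026} uses the edge coupling to describe the local bifurcation of period-two orbits, after eliminating their midpoint. We apply the same elimination globally in \cref{sec:counting}. \citet{regis2026} is our starting point, and the homotopy in \cref{sec:inertia} is his. \citet{regischewi2026} derive continuous-time models of momentum and adaptive methods from the edge coupling. They treat adaptivity by letting the second moment enter the coupling as a metric, governed by a separate equation. Our coupling for Adam depends on the two positions alone.

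\textbf{Periodic orbits of optimizers.} \citet{lessard2016} write first-order methods as linear systems in feedback with the gradient, a description that we adopt, and exhibit a period-three orbit of heavy ball. \citet{goujaud2023} construct heavy-ball cycles supported on roots of unity. Period-two orbits of Adam on quadratics were found by \citet{dasilva2018} and \citet{bock2022}, and \citet{fong2026} study its oscillation and gradient reversal. \citet{itin2026} analyzes period-two orbits of methods with nonquadratic kinetic energy.

The closest work on adaptive methods is \citet{loh2026}. For RMSProp on positive-definite quadratics, they study period-two orbits as critical points of an even function, and prove that such orbits exist precisely above the stability threshold. \Cref{thm:adam,thm:count} allow momentum and nonquadratic losses, and give a multiplicity bound at every step size.

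\textbf{Discrete mechanics.} For Lagrangian systems, the link between the Hessian of the action and the multipliers is Hill's formula \citep{mackay1983,bolotin2010}. The discrete Helmholtz problem asks whether a difference equation is the Euler--Lagrange equation of a discrete Lagrangian \citep{bourdin2012,barbero2017}. We do not assume that the functional is a sum of Lagrangians, so the Helmholtz conditions do not decide our question. Our obstruction rests instead on a classical fact: an isolated critical point of a function on a surface cannot have index $2$ \citep[see, e.g.,][]{prishlyak1999}. We prove the version that we need.

\section{Edge Couplings of Arbitrary Period}
\label{sec:couplings}

We first recall the coupling for heavy ball and turn its properties into a definition. We then construct couplings for linear methods and for Adam, and state the classification. All losses $L:\R^d\to\R$ are smooth.

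\subsection{The Edge Coupling for Heavy Ball}

Heavy ball, with step size $\eta>0$ and momentum $\beta\in[0,1]$, is the iteration
\[
m_{t+1}=\beta m_t-\nabla L(w_t),\qquad w_{t+1}=w_t+\eta m_{t+1}.
\]
The position-space coupling of \citet{regis2026} is
\begin{equation}
\Ac(w,w')=L(w)+L(w')-\frac{1+\beta}{2\eta}\|w-w'\|^2 .
\label{eq:hb}
\end{equation}
Its critical points are the fixed points and period-two orbits. The kernel of its Hessian corresponds to the fixed vectors of the two-step Jacobian. For $\beta>0$, his phase-space coupling has the same two properties, with the momenta as auxiliary variables.

\subsection{Couplings of Period \texorpdfstring{$p$}{p}}

An optimizer assigns to each loss an update map $T$ on a phase space. A \emph{$p$-orbit} is the tuple of positions $\bw=(w_0,\dots,w_{p-1})$ along the trajectory of a fixed point of $T^p$. Its minimal period may be any divisor of $p$. For all optimizers below, $\bw$ determines the other phase-space variables. We write $M$ for the Jacobian of $T^p$ at the orbit and call its eigenvalues \emph{multipliers}. The orbit is \emph{linearly stable} if they all lie in the open unit disc.

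A \emph{family of losses} is a smooth function $(\tau,w)\mapsto L_\tau(w)$, where $\tau$ ranges over an open subset of a Euclidean space.

\begin{definition}
\label{def:coupling}
An optimizer \emph{admits a period-$p$ coupling} if, for every family of losses, there are an open set $\Omega$ in some $\R^N$ and $C^2$ functions $F_\tau:\Omega\to\R$, with $F_\tau(\omega)$, $\nabla F_\tau(\omega)$, $\nabla^2F_\tau(\omega)$ continuous in $(\tau,\omega)$, such that:
\begin{enumerate}[label=(C\arabic*),itemsep=0pt,topsep=2pt]
\item There is a homeomorphism, preserving $\tau$, from $\{(\tau,\bw):\bw\text{ is a $p$-orbit for }L_\tau\}$ onto $\{(\tau,\omega):\nabla F_\tau(\omega)=0\}$.
\item At corresponding points, $\dim\ker\nabla^2F_\tau(\omega)=\dim\ker(M-I)$.
\end{enumerate}
\end{definition}

The functional may use auxiliary variables, derivatives of the loss, or values of the loss far from the orbit. It need not be given by a formula. Some condition on the Hessian is needed, since (C1) alone can be met in a trivial way (\cref{app:hypotheses}).

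We write $\bL(\bw)=\sum_tL(w_t)$ and $\bH=\nabla^2\bL(\bw)$. The cyclic shift is $(\sigma\bw)_t=w_{t+1}$, with indices modulo $p$.

\subsection{Linear Methods}
\label{sec:linear}

A \emph{linear method} keeps $n$ state variables per coordinate and updates them by
\begin{equation}
x_{t+1}=Ax_t+Bg_t,\qquad w_t=Cx_t,\qquad g_t=\nabla L(w_t).
\label{eq:linear}
\end{equation}
Here $A\in\R^{n\times n}$, $B\in\R^{n\times1}$, and $C\in\R^{1\times n}$ act on each coordinate separately. Define
\[
a(z)=\det(zI-A),\qquad b(z)=-C\adj(zI-A)B,\qquad k(z)=-\frac{a(z)}{b(z)} .
\]
We call $k$ the \emph{symbol}. It is the reciprocal of the transfer function $C(zI-A)^{-1}B$. On a quadratic of curvature $h$, the update has characteristic polynomial $a+hb$. As part of the definition, we require that $a(1)=0$, that $a$ has no other root on the unit circle, and that $b$ has none.

For heavy ball, $a=(z-1)(z-\beta)$ and $b=\eta z$. For Nesterov momentum, with $w_t$ the look-ahead point, $a$ is the same and $b=\eta((1+\beta)z-\beta)$. Both are linear methods for all $\beta\in[0,1]$, and both reduce to gradient descent at $\beta=0$.

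To find the $p$-orbits, take the discrete Fourier transform of \cref{eq:linear}. At each $p$-th root of unity $\zeta$ we obtain
\[
(\zeta I-A)\hat x-B\hat g=0,\qquad C\hat x=\hat w .
\]
As a linear system in $(\hat x,\hat g)$, this has determinant $-b(\zeta)\ne0$, so $\hat w$ determines both. Multiplying the first equation by $C\adj(\zeta I-A)$ gives $\hat g=k(\zeta)\hat w$. The same computation applies to the linearized recursion, whose $p$-periodic solutions correspond to the fixed vectors of $M$. With $K=k(\sigma)$, we conclude that
\begin{equation}
\bw\text{ is a $p$-orbit}\iff\nabla\bL(\bw)=K\bw,
\qquad\qquad \ker(M-I)\cong\ker(\bH-K).
\label{eq:linear-orbit}
\end{equation}

The matrix $K$ is a real circulant with eigenvalues $k(\zeta)$. It is symmetric exactly when these are all real. In that case \cref{eq:linear-orbit} shows that
\begin{equation}
\Ac_p(\bw)=\bL(\bw)-\tfrac12\,\bw\cdot K\bw
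\label{eq:Ap}
\end{equation}
is a period-$p$ coupling. This always happens for $p\le2$. Since $k(1)=0$, the period-two coupling is
\begin{equation}
\Ac(w,w')=L(w)+L(w')-\frac{k(-1)}{4}\|w-w'\|^2 ,
\label{eq:A-linear}
\end{equation}
which contains \cref{eq:hb} and its Nesterov analogue.

\subsection{Adam}
\label{sec:adam}

We use the autonomous form of Adam \citep{kingma2015}, without bias correction. With all operations taken coordinatewise,
\begin{equation}
\begin{gathered}
m_{t+1}=\beta_1m_t+(1-\beta_1)g_t,\qquad v_{t+1}=\beta_2v_t+(1-\beta_2)g_t^2,\\
w_{t+1}=q\,w_t-\eta\,\frac{m_{t+1}}{\sqrt{v_{t+1}}+\eps},\qquad q=1-\eta\gamma .
\end{gathered}
\label{eq:adam}
\end{equation}
Here $0\le\beta_1<1$, $0<\beta_2<1$, and $\eta,\eps>0$. Adam is the case $\gamma=0$, and RMSProp is Adam with $\beta_1=0$. By AdamW \citep{loshchilov2019} we mean the case $0<\eta\gamma<2$, so that $|q|<1$.

The square root does not prevent us from defining $M$. If a coordinate of $v$ vanishes on a periodic orbit, then that coordinate of $g$, $m$, and $v$ vanishes at all times. There, $m/(\sqrt v+\eps)=m/\eps+O(|m|\sqrt v)$ is differentiable relative to $v\ge0$, as \citet{loh2026} observe for RMSProp.

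A $p$-periodic scalar sequence of gradients $g\in\R^p$ determines the periodic moments: $m_{t+1}=(\Theta_{\beta_1}g)_t$ and $v_{t+1}=(\Theta_{\beta_2}g^2)_t$, where $\Theta_\beta=(1-\beta)(I-\beta\sigma^{-1})^{-1}$. Hence the $p$-orbits are the solutions of
\begin{equation}
(q-\sigma)\bw=\eta\,U(\nabla\bL(\bw)),\qquad U(g)=\frac{\Theta_{\beta_1}g}{\sqrt{\Theta_{\beta_2}g^2}+\eps},
\label{eq:adam-orbit}
\end{equation}
with $U$ applied to each coordinate. All entries of $\Theta_{\beta_2}$ are positive, so $U$ is smooth away from $0$. It is $C^1$ everywhere, with $DU(0)=\Theta_{\beta_1}/\eps$. The moments can be eliminated from the linearized recursion in the same way, which gives
\begin{equation}
\ker(M-I)\cong\ker\bigl(q-\sigma-\eta\,DU\,\bH\bigr).
\label{eq:adam-kernel}
\end{equation}

For $R>0$, define the barrier
\[
\psi_R(x)=-\eps\Bigl(|x|+R\log\bigl(1-|x|/R\bigr)\Bigr),\qquad |x|<R .
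\]
It is even and $C^2$, with $\psi_R'(x)=\eps x/(R-|x|)$ and $\psi_R''(x)=\eps R/(R-|x|)^2$. Its derivative is the inverse of the map $g\mapsto Rg/(|g|+\eps)$. Let $r_i=(1-\beta_i)/(1+\beta_i)$.

\begin{theorem}
\label{thm:adam}
For every loss, the $2$-orbits of Adam are exactly the critical points of
\begin{equation}
\Ac(w,w')=L(w)+L(w')-\sum_{j=1}^d\psi_R(w_j-w_j'),\qquad R=\eta r_1,
\label{eq:A-adam}
\end{equation}
on the domain $\|w-w'\|_\infty<R$. In particular, their positions do not depend on $\beta_2$.
\end{theorem}

\begin{proof}
The main point is that every $2$-orbit reverses the gradient exactly. Fix a coordinate, and write the two gradients as $g=\bar g+\tilde g$ and $g'=\bar g-\tilde g$. The moments used in the steps from $w$ and from $w'$ are
\[
m,\,m'=\bar g\pm r_1\tilde g,\qquad
v=\frac{g^2+\beta_2g'^2}{1+\beta_2},\qquad v'=\frac{g'^2+\beta_2g^2}{1+\beta_2}.
\]
Thus $v-v'=4r_2\bar g\tilde g$. Put $\Sigma=\sqrt v+\sqrt{v'}$. Concavity of the square root gives $\Sigma\ge|g|+|g'|\ge2|\tilde g|$.

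The two steps must cancel, so $m(\sqrt{v'}+\eps)+m'(\sqrt v+\eps)=0$. This says that $\bar g(\Sigma+2\eps)=r_1\tilde g(\sqrt v-\sqrt{v'})$. Multiplying by $\Sigma$,
\[
\bar g\,\bigl[\Sigma^2+2\eps\Sigma-4r_1r_2\tilde g^2\bigr]=0 .
\]
If $\bar g\neq0$, then the bracket is at least $2\eps\Sigma>0$, which is impossible. So $g'=-g$, and therefore $m=-m'=r_1g$ and $v=v'=g^2$.

It follows that $(w,w')$ is a $2$-orbit if and only if, in each coordinate, $g'=-g$ and $w-w'=Rg/(|g|+\eps)$. Equivalently, $|w-w'|<R$ and $g=-g'=\psi_R'(w-w')$. These are the equations $\nabla\Ac=0$.
\end{proof}

Condition (C2) for this coupling is verified in \cref{sec:linearization}.

Period one is simpler. There $U(g)=g/(|g|+\eps)$, and \cref{eq:adam-orbit} reads $-\gamma w=U(\nabla L(w))$. By \cref{eq:adam-kernel} and $U'>0$, the loss itself is a period-one coupling for Adam, and $L(w)+\sum_j\psi_{1/\gamma}(w_j)$ is one for AdamW. The latter is a barrier form of the $\ell_\infty$ constraint identified by \citet{xie2024}.

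\subsection{The Classification}

Our main theorem says that there are no cases beyond those just constructed.

\begin{theorem}
\label{thm:main}
Let $d\ge2$ and $p\ge1$.
\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=2pt]
\item A linear method admits a period-$p$ coupling if and only if $k(\zeta)$ is real for every $p$-th root of unity $\zeta$.
\item Adam admits a period-$p$ coupling if and only if $p\le2$.
\item AdamW admits a period-$p$ coupling if and only if $p=1$.
\end{enumerate}
\end{theorem}

\begin{corollary}
\label{cor:momentum}
Let $d\ge2$ and $p\ge3$. Heavy ball admits a period-$p$ coupling if and only if $\beta=1$. Gradient descent and Nesterov momentum admit none. A linear method with $n$ state variables that is linearly stable on some quadratic admits none for $p>2n$.
\end{corollary}

\begin{proof}
For heavy ball and Nesterov momentum respectively,
\[
\im k(e^{i\theta})=-\frac{(1-\beta)\sin\theta}{\eta},\qquad\qquad
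\im k(e^{i\theta})=-\frac{(1+\beta-2\beta\cos\theta)\sin\theta}{\eta\,|(1+\beta)e^{i\theta}-\beta|^2}.
\]
The first vanishes identically when $\beta=1$. In all other cases, these are nonzero at $\theta=2\pi/p$.

For the last claim, consider $z^n[a(z)b(1/z)-a(1/z)b(z)]$. This polynomial has degree at most $2n$, and vanishes at each point of the unit circle where $k$ is real. A coupling with $p>2n$ therefore forces $k(z)=k(1/z)$. Since $\deg b<\deg a$, the symbol then has poles at $0$ and $\infty$. For any curvature $h$, the equation $k(z)=h$ thus has a finite nonzero solution. Both $z$ and $1/z$ are roots of $a+hb$, which rules out linear stability.
\end{proof}

A stable method can still have a coupling at a particular higher period. \Cref{app:three} gives an example.

\section{Multipliers and the Hessian}
\label{sec:hessian}

In this section $p=2$. The optimizer is either Adam, or a linear method for which $b$ has degree $n-1$ and all of its roots in the open unit disc. Heavy ball and Nesterov momentum are of this kind. Fix a $2$-orbit $(w,w')$, and let $H$ and $H'$ be the Hessians of the loss at its two points.

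\subsection{Linearization of Adam}
\label{sec:linearization}

Near the orbit, Adam behaves like a linear method with a different symbol in each coordinate. Fix a coordinate $j$. Along the orbit, $g_t=(-1)^tg$, $m_{t+1}=r_1g_t$, and $v_t=g^2$. Let $P=|g|+\eps$ and $\rho=|g|/P\in[0,1)$.

If $g\ne0$, write the perturbation of the second moment as $\delta v_t=2g_{t-1}\nu_t$. The linearization of \cref{eq:adam} then has constant coefficients:
\begin{gather*}
\delta m_{t+1}=\beta_1\delta m_t+(1-\beta_1)\delta g_t,\qquad
\nu_{t+1}=-\beta_2\nu_t+(1-\beta_2)\delta g_t,\\
\delta w_{t+1}=\delta w_t-\frac{\eta}{P}\bigl(\delta m_{t+1}-r_1\rho\,\nu_{t+1}\bigr).
\end{gather*}
If $g=0$, set $\nu_t=(-1)^t\delta v_t$. The same equations hold with $\rho=0$, except that $\nu_{t+1}=-\beta_2\nu_t$. Both substitutions are invertible and two-periodic, so they only conjugate $M$. In both cases we obtain a system of the form \eqref{eq:linear} with $n=3$ and
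\[
a_j(z)=(z-1)(z-\beta_1)(z+\beta_2),\qquad
b_j(z)=\frac{R}{P}\,z\,\bigl[(1+\beta_1)(z+\beta_2)-\rho(1-\beta_2)(z-\beta_1)\bigr].
\]
The bracket is positive at $z=1$, and equals $-(1+\beta_1)(1-\beta_2)(1-\rho)<0$ at $z=-1$. So $b_j$ has degree $n-1$ and its roots lie in $(-1,1)$. The symbol $k_j=-a_j/b_j$ satisfies
\[
k_j(1)=0,\qquad k_j(-1)=\frac{2P^2}{R\eps}=2\psi_R''(w_j-w_j').
\]

For a linear method, set $a_j=a$, $b_j=b$, and $k_j=k$ for all $j$. In either case, let $\kappa(z)=\diag(k_j(z))$ and $\kappa_\pm(z)=\frac12(\kappa(z)\pm\kappa(-z))$. For $|z|\ge1$, define
\[
S(z)=\bH-\kappa(z\sigma)=
\begin{pmatrix}H-\kappa_+(z)&-\kappa_-(z)\\-\kappa_-(z)&H'-\kappa_+(z)\end{pmatrix}.
\]
The values of $k_j(\pm1)$ show that $S(1)=\nabla^2\Ac(w,w')$. The derivation of \cref{eq:linear-orbit} applies coordinate by coordinate, and gives $\ker(M-I)\cong\ker S(1)$. This proves (C2) for Adam, and completes the positive half of \cref{thm:main}.

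\subsection{The Determinant Identity}

The family $S(z)$ carries every multiplier on or outside the unit circle. For $|z|\ge1$,
\begin{equation}
\det(z^2I-M)=(-1)^{nd}\,\Bigl(\prod_{j=1}^d b_j(z)b_j(-z)\Bigr)\det S(z).
\label{eq:hill}
\end{equation}
For heavy ball, this is the identity of \citet{regis2026}.

To prove it, assemble the matrices $A,B,C$ of the $d$ coordinates into block-diagonal matrices. The one-step Jacobians are $J=A+BHC$ and $J'=A+BH'C$. Let $X=z\sigma-\diag(J,J')$. Its off-diagonal blocks are scalar, so $\det X=\det(JJ'-z^2I)=(-1)^{nd}\det(z^2I-M)$. On the other hand, $\sigma$ has eigenvalues $\pm1$, and the matrix determinant lemma gives
\[
\det X=\det(z\sigma-A)\,\det\bigl(I-\bH\,\kappa(z\sigma)^{-1}\bigr)
=\Bigl(\prod_j\frac{a_j(z)a_j(-z)}{k_j(z)k_j(-z)}\Bigr)\det S(z)
\]
for all but finitely many $z$. \Cref{eq:hill} follows by continuity.

\subsection{Two Inertia Bounds}
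\label{sec:inertia}

Negative multipliers correspond to imaginary $z$. For real $y\ge1$, multiply the second block row and the second block column of $S(iy)$ by $i$. The result is real and symmetric:
\[
\widetilde S(y)=\begin{pmatrix}H-\re\kappa(iy)&\im\kappa(iy)\\ \im\kappa(iy)&\re\kappa(iy)-H'\end{pmatrix}.
\]
We call $\widetilde S(1)$ the \emph{twisted Hessian}. Let $n_-$ denote the number of negative eigenvalues of a symmetric matrix. Let $N_+$ and $N_-$ be the numbers of multipliers in $(1,\infty)$ and in $(-\infty,-1)$, counted with algebraic multiplicity.

\begin{theorem}
\label{thm:inertia}
The Hessian $\nabla^2\Ac$ is singular if and only if $1$ is a multiplier. If it is nonsingular, then
\[
|n_-(\nabla^2\Ac)-d|\le N_+\qquad\text{and}\qquad n_-(\nabla^2\Ac)-d\equiv N_+\pmod 2 .
\]
The same statements hold for the twisted Hessian, with $-1$ in place of $1$ and $N_-$ in place of $N_+$.
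\end{theorem}

\begin{proof}
The product in \cref{eq:hill} does not vanish for $|z|\ge1$. This gives the first claim. It also shows that $\det S(z)$ has exactly $N_+$ zeros in $(1,\infty)$, counted with their orders.

Since $\deg b_j=n-1$, the matrix $\kappa(z)/z$ tends to a real invertible diagonal matrix $\kappa_\infty$ as $|z|\to\infty$. Therefore
\[
\lim_{y\to\infty}\frac{\widetilde S(y)}{y}=-\lim_{z\to\infty}\frac{S(z)}{z}=\begin{pmatrix}0&\kappa_\infty\\ \kappa_\infty&0\end{pmatrix},
\]
and $n_-(S(z))=d$ for large real $z$. As $z$ decreases to $1$, the number $n_-(S(z))$ changes only at zeros of the determinant. Each change is at most the nullity of $S(z)$, which is at most the order of the zero. This proves the inequality. The congruence holds because $\det S(z)$ has sign $(-1)^{n_-}$, and changes sign exactly at zeros of odd order.

For the twisted Hessian, repeat the argument using $\det\widetilde S(y)=(-1)^d\det S(iy)$.
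\end{proof}

At a linearly stable orbit, both matrices therefore have inertia $(d,d,0)$. For heavy ball, the first of these two conditions is the balanced-saddle theorem of \citet{regis2026}. The second detects the multiplier $-1$, at which a period-two orbit can double; Regis notes that the determinant of his Hessian misses this transition. The two conditions are not sufficient for stability, because of complex multipliers (\cref{app:sharp}).

\section{The Obstruction}
\label{sec:obstruction}

We now prove the negative half of \cref{thm:main}. The idea is to build losses whose orbit equation reduces to an arbitrary small quadratic equation in the plane. Identifying the plane with $\mathbb{C}$, these include both $y^2=0$ and $\bar y^2=0$, of degrees $2$ and $-2$. A coupling would have to represent one of the two by a critical point of index $2$, and there is no such critical point in the plane.

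\subsection{A Local Criterion}

Let $\bw^*$ be a tuple of $p$ distinct points. Let $G$ be a smooth map, defined near $\bw^*$, that acts on each of the $d$ coordinates separately. We say that the optimizer is \emph{described by $G$} if the following holds whenever $(\bw,\nabla\bL(\bw))$ is close enough to $(\bw^*,G(\bw^*))$: the tuple $\bw$ is a $p$-orbit exactly when $\nabla\bL(\bw)=G(\bw)$, and in that case $\ker(M-I)\cong\ker(\bH-DG(\bw))$. Let $K_1,\dots,K_d$ be the $p\times p$ blocks of $DG(\bw^*)$.

Call $\alpha\in\R^p$ a \emph{weight} of a $p\times p$ matrix $K$ if there is $h\in\R^p$ such that:
\begin{itemize}[itemsep=0pt,topsep=2pt]
\item the kernel of $\diag(h)-K$ is spanned by a vector $u$ with no zero entry;
\item the kernel of $\diag(h)-K^\top$ is spanned by $(\alpha_tu_t)_t$.
\end{itemize}
Every weight of a symmetric matrix is a multiple of $\one=(1,\dots,1)$.

\begin{proposition}
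\label{prop:criterion}
Suppose that $d\ge2$ and that the optimizer is described by $G$. If $K_1$ and $K_2$ have linearly independent weights $\alpha^1$ and $\alpha^2$, then there is no period-$p$ coupling.
\end{proposition}

The proposition is the combination of two lemmas, which are proved in \cref{app:proofs}. Let $\mathcal P$ be the space of polynomial maps $\R^2\to\R^2$ of degree at most two. A smooth $\R^2$-valued map $\Gamma(\tau,y)$, defined near the origin of $\mathcal P\times\R^2$, is \emph{universal} if the second-order Taylor polynomial of $\Gamma(\tau,\cdot)$ at $y=0$ is $\tau$.

\begin{lemma}
\label{lem:universal}
Under the hypotheses of \cref{prop:criterion}, there are a family of losses $L_\tau$, with $\tau$ near $0\in\mathcal P$, and a universal map $\Gamma$ with the following property. A neighborhood of $(0,\bw^*)$ in the set of $p$-orbits is homeomorphic, preserving $\tau$, to a neighborhood of $(0,0)$ in $\{\Gamma=0\}$. At corresponding points, $\dim\ker(M-I)=\dim\ker D_y\Gamma$.
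\end{lemma}

\begin{lemma}
\label{lem:nogradient}
Let $\Gamma$ be universal, and let $F_\tau$ have the regularity required in \cref{def:coupling}. There is no homeomorphism, preserving $\tau$, from a neighborhood of $(0,0)$ in $\{\Gamma=0\}$ onto an open subset of $\{(\tau,\omega):\nabla F_\tau(\omega)=0\}$ under which $\dim\ker\nabla^2F_\tau=\dim\ker D_y\Gamma$.
\end{lemma}

It remains to find independent weights in each case of \cref{thm:main}.

\subsection{Periods Three and Higher}

\begin{lemma}
\label{lem:weights}
Let $K$ be a real circulant matrix that is not symmetric, and suppose that its eigenvalue $k_0$ on $\one$ is simple. Then any two matrices sufficiently close to $K$ have linearly independent weights.
\end{lemma}

\begin{proof}
For $(K',u)$ near $(K,\one)$, put $h_t=(K'u)_t/u_t$. The matrix $\diag(h)-K'$ annihilates $u$ and is close to $k_0I-K$, so it has rank $p-1$. Its left null vector $\tilde u$, normalized by $\sum_t\tilde u_t=p$, depends continuously on $(K',u)$. Thus $\alpha(K',u)=(\tilde u_t/u_t)_t$ is a continuous choice of weight for $K'$. Since $K$ is circulant, $\alpha(K,\one)=\one$.

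If $\alpha(K,u)$ is a multiple of $\one$, then $K^\top u=\diag(h)u=Ku$. Because $K\neq K^\top$, we can fix $u$ near $\one$ for which this fails. Then $\alpha(K_1,\one)$ and $\alpha(K_2,u)$ are independent for all $K_1,K_2$ near $K$.
\end{proof}

\paragraph{Linear methods.} By \cref{eq:linear-orbit}, the method is described by $G(\bw)=K\bw$ at any tuple of distinct points. If some $k(\zeta)$ is not real, then $K$ is not symmetric. Its eigenvalue $k(1)=0$ is simple, because $a$ has no other root on the unit circle. \Cref{lem:weights} and \cref{prop:criterion} complete the proof of part (a).

\paragraph{Adam and AdamW.} The map $U$ is a $C^1$ diffeomorphism near $0$. In each coordinate, define
\begin{equation}
G(\bw)=U^{-1}\bigl((q-\sigma)\bw/\eta\bigr)
\label{eq:G-adam}
\end{equation}
for small $\bw$. This map is $C^1$, and it is smooth wherever $(q-\sigma)\bw\ne0$. By \cref{eq:adam-orbit,eq:adam-kernel}, it describes the optimizer at any small tuple of distinct points where this inequality holds in every coordinate. Its derivative at $0$ is $k^0(\sigma)$, where
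\[
k^0(z)=\frac{\eps}{\eta(1-\beta_1)}\Bigl(q+\beta_1-z-\frac{q\beta_1}{z}\Bigr).
\]
Since $|q\beta_1|<1$, the function $k^0$ is injective on the unit circle, and is real there only at $\pm1$. For $p\ge3$, the matrix $k^0(\sigma)$ therefore satisfies the hypotheses of \cref{lem:weights}.

Take every coordinate of $\bw^*$ equal to $s\,(0,1,\dots,p-1)$, with $s>0$. The points are distinct, and $(q-\sigma)\bw^*\ne0$ in every coordinate. As $s\to0$, the blocks $K_j$ tend to $k^0(\sigma)$. So \cref{prop:criterion} applies for small $s$. This completes part (b), and part (c) for $p\ge3$.

\subsection{Decoupled Weight Decay}

Finally, let $p=2$ and $|q|<1$. The map \eqref{eq:G-adam} is now invertible near $0$, so we may choose $\bw^*$ by prescribing a small pair of gradients $(g,g')\neq0$ in each coordinate. The corresponding block $K(g,g')$ of $DG$ satisfies
\[
K(g,g')^{-1}=\frac{\eta}{q^2-1}\,(q+\sigma)\,DU(g,g').
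\]
Write $U=(U_0,U_1)$ and $\Phi=U_0+qU_1$. Since $U_1(g,g')=U_0(g',g)$, we have $(q+\sigma)U=(\Phi(g',g),\Phi(g,g'))$. Hence $K(s,0)$ is symmetric if and only if $\partial_1\Phi(s,0)=\partial_1\Phi(0,s)$.

Up to a remainder whose derivative is $O(g^2+g'^2)$, the function $\Phi$ is a linear function minus a positive multiple of
\[
\phi(g,g')=(g+\beta_1g')\sqrt{g^2+\beta_2g'^2}+q\,(g'+\beta_1g)\sqrt{g'^2+\beta_2g^2}.
\]
For $s>0$,
\[
\partial_1\phi(s,0)-\partial_1\phi(0,s)=s\Bigl[2-\sqrt{\beta_2}+q\beta_1\bigl(2\sqrt{\beta_2}-1\bigr)\Bigr].
\]
The bracket is positive, because $2-\sqrt{\beta_2}>1$ and the last term has modulus less than $1$. So for small $s$, the upper and lower off-diagonal entries $e$ and $e'$ of $K(s,0)$ are different. Both tend to $\frac12(k^0(1)-k^0(-1))\ne0$ as $s\to0$. Thus they are nonzero and $e^2\ne e'^2$.

Use the gradients $(0,s)$ in the second coordinate and $(s,0)$ in all the others. The two points of $\bw^*$ are distinct, because $G$ maps constant pairs to constant pairs. Taking $u=\one$ shows that $K_1=K(s,0)$ has the weight $(e',e)$, and that $K_2=\sigma K_1\sigma$ has the weight $(e,e')$. These are independent. \Cref{prop:criterion} completes the proof of \cref{thm:main}. \qed

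\section{Counting Period-Two Orbits}
\label{sec:counting}

Where a coupling exists, critical point theory gives orbits far from any bifurcation. Define the sharpness threshold by $h_*=k(-1)$ for a linear method, and by $h_*=2\eps/(\eta r_1)$ for Adam.

\begin{theorem}
\label{thm:count}
Suppose that $\nabla^2L\succ0$ everywhere, that $L$ has a minimizer $w_*$, and that $\mu$ eigenvalues of $\nabla^2L(w_*)$ exceed $h_*$. Then Adam has at least $\mu$ distinct orbits $\{w,w'\}$ with $w\ne w'$. The same holds for a linear method, provided that $\limsup_{\|w\|\to\infty}L(w)/\|w\|^2<h_*/2$.
\end{theorem}

We use the finite-dimensional case of a theorem of \citet{clark1972}; see also \citet[Theorem~9.1]{rabinowitz1986}. Let $V:\R^d\to\R$ be even, $C^1$, and coercive, with $V(0)=0$. Suppose that $V<0$ on a set that is homeomorphic to the sphere $S^{\mu-1}$ by an odd map. Then $V$ has at least $\mu$ pairs of nonzero critical points.

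\begin{proof}
Both \cref{eq:A-linear} and \cref{eq:A-adam} have the form $L(w)+L(w')-W(w-w')$. Write $w,w'=\bar w\pm\delta$, and define
\[
V(\delta)=W(2\delta)+2L(w_*)-\min_{\bar w}\bigl[L(\bar w+\delta)+L(\bar w-\delta)\bigr].
\]
A convex function with a unique minimizer is coercive. So the minimum is attained at a unique $\bar w(\delta)$, which is smooth by the implicit function theorem. The function $V$ is even and $C^2$, with $V(0)=0$. Its pairs of nonzero critical points $\pm\delta$ correspond one-to-one to the orbits $\{\bar w(\delta)\pm\delta\}$.

The function $\bar w(\delta)$ is even, so $D\bar w(0)=0$ and $\nabla^2V(0)=2\bigl(h_*I-\nabla^2L(w_*)\bigr)$. Hence $V<0$ on a small sphere in the span of the $\mu$ sharp eigenvectors. Moreover,
\[
V(\delta)\ge W(2\delta)+2L(w_*)-L(w_*+\delta)-L(w_*-\delta).
\]
For a linear method, $W(2\delta)=h_*\|\delta\|^2$, and the growth condition makes $V$ coercive. For Adam, $V$ tends to $+\infty$ at the boundary of the cube $\|\delta\|_\infty<R/2$. It becomes coercive after composition with an odd diffeomorphism from $\R^d$ onto this cube. Clark's theorem applies in both cases.
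\end{proof}

For linear methods, the bound is attained (\cref{app:sharp}).

\section{Conclusion}

We have determined the periods at which linear methods, Adam, and AdamW admit an edge coupling. The variational structure at period two does not require the optimizer to be conservative, or even linear. At higher periods, it is absent for gradient descent, damped heavy ball, Nesterov momentum, and Adam.

\paragraph{Future work.} The obstruction uses (C2) at one degenerate orbit. We do not know whether it persists if one asks only that nondegenerate orbits give nondegenerate critical points. The classification in dimension one also remains open.

\appendix

\section{Examples}

\subsection{A Stable Method with a Period-Three Coupling}
\label{app:three}

Consider $w_{t+1}=w_t-\eta(2g_t+g_{t-1})$, for which $a=z(z-1)$ and $b=\eta(2z+1)$. On a quadratic of curvature $h$, the characteristic polynomial is $z^2+(2\eta h-1)z+\eta h$. The method is stable for $0<\eta h<1$, and it loses stability at the primitive cube roots of unity. The symbol equals $1/\eta$ at both of them. By \cref{eq:Ap}, the $3$-orbits on any loss are the critical points of
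\[
\Ac_3(\bw)=\sum_{t=0}^2\Bigl[L(w_t)-\frac1{6\eta}\|w_{t+1}-w_t\|^2\Bigr].
\]

\subsection{The Hypotheses of the Classification}
\label{app:hypotheses}

Condition (C2) cannot be dropped. For any linear method and any $p$, consider
\[
F(\bw,s)=\tfrac13s^3+s\,\|\nabla\bL(\bw)-K\bw\|^2,\qquad s\in\R .
\]
Its critical points are exactly the pairs $(\bw,0)$ with $\bw$ a $p$-orbit. But its Hessian vanishes at all of them, so it says nothing about the multipliers.

The assumption $d\ge2$ cannot be dropped either. For gradient descent on the line, $F(w)=\int_0^w(T^p(s)-s)\,ds$ is a period-$p$ coupling for every $p$.

\subsection{Sharpness of the Bounds}
\label{app:sharp}

Let $L(w)=\sqrt{1+w^\top Hw}$, where $H\succ0$ has simple eigenvalues. Take a linear method with $h_*>0$. The gradient of $L$ is odd and injective, so a $2$-orbit has $w'=-w$ and $Hw=h_*L(w)\,w$. This has one pair of nonzero solutions for each eigenvalue of $H$ above $h_*$, and no others. So \cref{thm:count} is sharp.

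Now run gradient descent on the same loss, and assume that $2/\eta$ is not an eigenvalue of $H$. At the origin, $n_-(\nabla^2\Ac)=d-\mu$ and $N_+=\mu$. So the inequality for $\nabla^2\Ac$ in \cref{thm:inertia} is sharp as well.

Finally, the Hessians at two distinct points can be prescribed freely. Gradient descent therefore has a $2$-orbit, on a suitable loss, with
\[
I-\eta H=\begin{pmatrix}2&0\\0&-2\end{pmatrix},\qquad I-\eta H'=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
Its multipliers are $\pm2i$. Both matrices in \cref{thm:inertia} are balanced, but the orbit is unstable.

\section{Deferred Proofs}
\label{app:proofs}

\subsection{Reduction to a Universal Map}

We prove \cref{lem:universal} by a Lyapunov--Schmidt reduction.

\paragraph{The losses.} For $j=1,2$, let $h^j$ and $u^j$ be the vectors associated with the weight $\alpha^j$. For $j\ge3$, choose $h^j$ so that $\diag(h^j)-K_j$ is invertible. Let $\ell=(\ell_0,\dots,\ell_{p-1})$ be a tuple of polynomials in two variables, of degree at most three. The points $w_t^*$ are distinct. Using fixed cutoff functions, we can therefore construct a loss $L_\ell$, affine in $\ell$, such that for every $t$ and all small $x\in\R^d$,
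\[
L_\ell(w_t^*+x)=G(\bw^*)_t\cdot x+\frac12\sum_{j=1}^dh^j_tx_j^2+\ell_t(x_1,x_2).
\]
Let $E(\ell,\bw)=\nabla\bL_\ell(\bw)-G(\bw)$. Let $\ell^*$ be a tuple of homogeneous cubics, to be chosen below. Then $E(\ell^*,\bw^*)=0$, and near $(\ell^*,\bw^*)$ the $p$-orbits are the zeros of $E$. The derivative
\[
E_0=D_\bw E(\ell^*,\bw^*)=\bigoplus_j\bigl(\diag(h^j)-K_j\bigr)
\]
does not depend on $\ell^*$. The kernels of $E_0$ and $E_0^\top$ are the images of the linear maps $Y$ and $Z$ given, for $y\in\R^2$, by
\[
(Yy)_t=(u^1_ty_1,\,u^2_ty_2,\,0,\dots,0),\qquad
(Zy)_t=(\alpha^1_tu^1_ty_1,\,\alpha^2_tu^2_ty_2,\,0,\dots,0).
\]

\paragraph{The reduced equation.} Let $\Pi$ be the orthogonal projection onto the range of $E_0$. Write $\bw=\bw^*+Yy+\chi$ with $\chi\perp\ker E_0$. By the implicit function theorem, the equation $\Pi E=0$ has a unique small solution $\chi(\ell,y)$ for $(\ell,y)$ near $(\ell^*,0)$. It is smooth, and $\chi(\ell^*,y)=O(\|y\|^2)$. Set
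\[
\Gamma(\ell,y)=Z^\top E\bigl(\ell,\bw^*+Yy+\chi(\ell,y)\bigr).
\]
The zeros of $E$ and of $\Gamma$ correspond homeomorphically. Linearizing the same elimination identifies $\ker D_\bw E$ with $\ker D_y\Gamma$. It remains to show that the second-order Taylor polynomial of $\Gamma(\ell,\cdot)$ can be prescribed.

\paragraph{The role of the weights.} Let $\Lambda\ell$ be the planar map obtained by applying $Z^\top$ to the gradients of the $\ell_t$ at the points $(Yy)_t$. With $\tilde\ell_t(y)=\ell_t(u^1_ty_1,u^2_ty_2)$, it is
\[
\Lambda\ell=\Bigl(\partial_1\sum_t\alpha^1_t\tilde\ell_t,\ \ \partial_2\sum_t\alpha^2_t\tilde\ell_t\Bigr).
\]
The $\tilde\ell_t$ are arbitrary, because $u^1$ and $u^2$ have no zero entries. The two sums can be prescribed separately, because $\alpha^1$ and $\alpha^2$ are independent. Hence, for $i=0,1,2$, the operator $\Lambda$ maps the homogeneous tuples of degree $i+1$ \emph{onto} the homogeneous planar maps of degree $i$.

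Since $Z^\top E_0=0$, we have
\[
\Gamma(\ell^*,y)=(\Lambda\ell^*)(y)-\tfrac12Z^\top D^2G(\bw^*)[Yy,Yy]+O(\|y\|^3).
\]
Choose $\ell^*$ so that the two quadratic terms cancel.

Now differentiate at $\ell^*$ in a direction $\dot\ell$ that is homogeneous of degree $i+1$. The equation $\Pi E=0$ gives $\dot\chi=O(\|y\|^i)$. Also $Z^\top D_\bw E=O(\|y\|)$ at the point $\bw^*+Yy+\chi(\ell^*,y)$. Therefore
\[
\dot\Gamma(y)=(\Lambda\dot\ell)(y)+O(\|y\|^{i+1}).
\]
Consider the map that sends $\ell$ to the second-order Taylor polynomial of $\Gamma(\ell,\cdot)$. It vanishes at $\ell^*$. Its derivative there is block triangular with surjective diagonal blocks, and so is onto $\mathcal P$. The map thus has a smooth local right inverse $\tau\mapsto\ell(\tau)$ with $\ell(0)=\ell^*$. The losses $L_{\ell(\tau)}$ and the map $\Gamma(\ell(\tau),y)$ have the required properties. \qed

\subsection{Universal Maps Are Not Variational}

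We prove \cref{lem:nogradient}. Suppose that such a homeomorphism exists on a neighborhood $\mathcal Z$ of $(0,0)$ in $\{\Gamma=0\}$. We shrink $\mathcal Z$ as needed, keeping it relatively open.

\paragraph{Step 1: reduction to the plane.} Since $D_y\Gamma(0,0)=0$, the Hessian of $F_0$ at the corresponding critical point has a two-dimensional kernel. Write $\omega=(\xi,\xi^\perp)$, with $\xi\in\R^2$ along this kernel. The implicit function theorem, with continuous parameter $\tau$, solves $\partial_{\xi^\perp}F_\tau=0$ locally for $\xi^\perp(\tau,\xi)$. Put $f_\tau(\xi)=F_\tau(\xi,\xi^\perp(\tau,\xi))$. Then $\nabla f_\tau=\partial_\xi F_\tau$, and $\nabla^2f_\tau$ is a Schur complement of $\nabla^2F_\tau$. So $f_\tau$ has the same regularity as $F_\tau$, and locally the same critical points and nullities. We work with $f_\tau$ from now on.

\paragraph{Step 2: only two Morse indices occur.} Write $\tau=\tau_0+\tau_1+\tau_2$ in homogeneous parts. The map
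\[
(\tau,y)\longmapsto\bigl(\Gamma(\tau,y),\,D_y\Gamma(\tau,y),\,\tau_2,\,y\bigr)
\]
sends $(\tau,0)$ to $(\tau_0,\tau_1,\tau_2,0)$, so it is a local diffeomorphism at the origin. Thus $(D_y\Gamma,\tau_2,y)$ are coordinates on $\mathcal Z$. We take $\mathcal Z$ to be a product of balls, centered at $0$, in these coordinates.

In such a ball, the $2\times2$ matrices of positive determinant form a connected set, and so do those of negative determinant. Hence both sets $\mathcal Z_\pm=\mathcal Z\cap\{\pm\det D_y\Gamma>0\}$ are connected. The corresponding critical points are nondegenerate. Their Morse index is therefore a constant $i_\pm\in\{0,1,2\}$ on each of $\mathcal Z_\pm$.

\paragraph{Step 3: splitting an isolated zero.} Let $Q\in\mathcal P$ be a homogeneous quadratic map that vanishes only at $0$, small enough that $(Q,0)\in\mathcal Z$. Let $c\ne0$ be a regular value of $Q$, and put $\tau(s)=Q-s^2c$. By universality,
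\[
\Gamma(\tau(s),y)=Q(y)-s^2c+O(\|y\|^3),
\]
uniformly for small $s\ge0$, and the remainder has derivative $O(\|y\|^2)$. So in a fixed small disc, every zero satisfies $\|y\|=O(s)$. In particular, $y=0$ is an isolated zero when $s=0$.

As $s\to0$, the maps $y\mapsto s^{-2}\Gamma(\tau(s),sy)$ converge to $Q-c$ in $C^1$ on compact sets. For small $s>0$, the zeros in the disc are thus in bijection with $Q^{-1}(c)$, and $\det D_y\Gamma$ has the same sign as $\det DQ$ at corresponding points.

We now transfer this through the homeomorphism, whose image is open in the critical set. Let $\xi_0$ correspond to $(Q,0)$. There is a closed disc $\mathbb D$ centered at $\xi_0$ in which $\xi_0$ is the only critical point of $f_Q$. For small $s>0$, the critical points of $f_{\tau(s)}$ in $\mathbb D$ are exactly the images of the zeros above, and they tend to $\xi_0$ as $s\to0$.

\paragraph{Step 4: the two indices are not both $1$.} Take $Q=\theta(y_1^2,y_2^2)$ with $\theta>0$ small. The value $c=(-1,-1)$ has no preimage, so the winding number of $\nabla f_Q$ around $\xi_0$ is $0$. The value $c=(1,1)$ has four regular preimages. If $i_+=i_-=1$, they give four saddles, and the same winding number is $-4$. So one of $i_\pm$ is even. Replacing $f_\tau$ by $-f_\tau$ if necessary, we may assume that it is $0$.

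\paragraph{Step 5: two minima cannot merge alone.} Take $Q=\theta(y_1^2-y_2^2,\pm2y_1y_2)$, with the sign for which $i_\pm=0$, and take $c=(1,0)$. Then $\det DQ=\pm4\theta^2\|y\|^2$, and $c$ has two preimages. For small $s>0$, the function $f=f_{\tau(s)}$ therefore has exactly two critical points $\xi_1,\xi_2$ in $\mathbb D$. Both are nondegenerate minima.

Let $3\varrho$ be the radius of $\mathbb D$. There is $c_0>0$ such that, for all small $s$, we have $\|\nabla f\|\ge c_0$ on the annulus $\varrho\le\|\xi-\xi_0\|\le3\varrho$. Fix $s$ so small that the segment $I$ from $\xi_1$ to $\xi_2$ lies within distance $\varrho$ of $\xi_0$, and $f$ varies by less than $c_0\varrho$ on $I$.

For $i=1,2$, let $I_i$ be the set of points of $I$ whose trajectory under $-\nabla f$ stays in the interior of $\mathbb D$ and converges to $\xi_i$. The minima are attracting, so $I_1$ and $I_2$ are disjoint, nonempty, and open in $I$.

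A trajectory starting in $I_1$ lowers $f$ by less than $c_0\varrho$ in total. It therefore never reaches distance $2\varrho$ from $\xi_0$. By continuity of the flow, a trajectory starting in the closure of $I_1$ stays in the closed disc of radius $2\varrho$. It must converge to one of the two critical points, so its starting point lies in $I_1\cup I_2$. Since $I_2$ is open and disjoint from $I_1$, that point lies in $I_1$. Thus $I_1$ is open, closed, nonempty, and different from $I$. This contradicts the connectedness of $I$. \qed

\end{document}
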